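# Dimension-free minimax laws for rare events in mixed bosonic Gaussian states, with and without quantum memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many copies are needed to estimate, to relative accuracy, the probability of a known measurement outcome in an unknown bosonic Gaussian state. The probability is at least $p$, and every Williamson occupation is at least $a>0$. Risks are worst-case over the outcome and the number of modes, with no bound on displacement or squeezing. At fixed $a$ and fixed accuracy, a collective measurement needs $\Theta(\log^2(1/p))$ copies. Adaptive protocols that measure one copy at a time and keep only classical records need $\Theta(1/p)$ copies, the cost of simply counting occurrences. Measuring blocks of $o(\log(1/p))$ copies still costs $p^{-1+o(1)}$. The hard instances for these two lower bounds have very many modes and strong squeezing. We also find the exact collective risk. Put $L=\log(1/p)$, $\beta=\log(1+1/a)$ and $\kappa=\sinh\beta/\beta$. If $L/(1+|\log a|)\to\infty$ and $\kappa^2L^2/N\to x_0$, the minimax squared relative risk from $N$ copies tends to $1-e^{-2x_0}$. The lower bound without memory rests on a lemma that a measurement made in ignorance of a random mode asymptotically reveals no more about that mode than heterodyne detection.

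**Keywords.** Gaussian quantum states; rare events; quantum memory; minimax estimation; relative loss.
**MSC 2020.** 62C20, 81P50, 81P45.

## 1 Introduction

Let $0\le O\le 1$ be a known effect on $m$ optical modes. It may describe a coincidence pattern, a tail of a photon count, or the failure of a decoder. We want the probability

$$f=\operatorname{Tr}\rho O$$

to small relative error. Counting occurrences takes about $1/f$ copies. If $\rho$ is known to be Gaussian, one can learn its covariance instead, but that cost grows with $m$. We ask what the Gaussian promise is worth when $m$ is unrestricted, and which measurements can exploit it.

Schubr [17] treats the corresponding questions for the factorial moments of one centered mode. There a collective measurement, the orthogonal-copy average, attains an exact critical risk. Beyond degree one, however, heterodyne detection needs the same order of copies, so holding copies together gains at most a constant factor.

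For general outcomes of many modes we find an exponential gain. Suppose $f\ge p$ and all Williamson occupations exceed a fixed positive floor. The orthogonal-copy average then estimates every such $f$ from $O(\log^2(1/p))$ copies, whatever the number of modes. Without quantum memory the worst-case cost is of order $1/p$, however high the floor. In that worst case the Gaussian promise is worth only a constant factor to an observer who cannot store copies.

We also determine the whole collective transition. It is governed by

$$x=\frac{\kappa^2L^2}{N},\qquad L=\log\frac1p,\qquad \kappa=\frac{\sinh\beta}{\beta},\qquad \beta=\log\Big(1+\frac1a\Big), \tag{1}$$

where $a$ is the floor. When $L\gg1+|\log a|$, the limiting risk is $1-e^{-2x}$.

**Prior work and increment.** The orthogonal-copy average and its Wick variance come from [17, 18], where they are applied to polynomial observables. Its classical ancestor is the Rao–Blackwell estimator of a normal probability [11]. We keep the relative loss and the shrinkage step of [17]. Bounding a sphere average by hypercontractivity is in the spirit of Klartag and Regev [10]. Hypercontractivity of the quantum Ornstein–Uhlenbeck semigroup is studied in [2, 3, 4, 13], and [2] proves sharp tensorization of its logarithmic Sobolev constant. Lemma 3.1 is an estimate of this kind. We include a short diagrammatic proof, in the tradition of Nelson [14], that allows unequal temperatures.

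Gaussian tomography at constant accuracy needs order $m^2$ copies [6]. The separations between joint and single-copy Gaussian tomography in [7, 16] are polynomial and arise near the vacuum. The exponential memory advantages in [5] concern general states, and either many observables or nonlinear properties. Our separation concerns one known observable on Gaussian states. It is exponential in $\log(1/p)$, not in $m$.

The lower bound borrows round elimination from pointer chasing [15], and the late disclosure of a basis from bounded-storage cryptography [9]. Lemma 6.1 is related to the phase-space de Finetti theorem [12]. The contributions here are the optimal lower bound without memory, the dimension-free bound for arbitrary bosonic effects, and the exact risk with its temperature dependence.

## 2 Model and principal results

Write $\mathbf R$ for the $2m$ quadratures, with $[\mathbf R_i,\mathbf R_j]=i\Omega_{ij}$ and vacuum covariance $I/2$. Let $\mathcal G_{m,a}$ consist of the Gaussian states with arbitrary mean and covariance $\Sigma$ satisfying

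$$\Sigma+i(a+\tfrac12)\Omega\succeq0 .$$

These are the images under Gaussian unitaries of thermal products with all occupations at least $a$. Throughout, $a>0$ and $0<p\le1/e$, and the notation (1) is in force.

A *$k$-copy protocol* on $N=Jk$ copies has $J$ rounds. Each round applies an arbitrary POVM to $k$ fresh copies. That POVM may depend on all earlier outcomes, but only classical information passes between rounds. The protocol knows $m,O,p,a$ and returns a real decision $Y$, with no restriction on bias. Define

$$R_k(N,p,a)=\sup_{m,\;0\le O\le1}\ \inf_{k\text{-copy}}\ \sup_{\rho\in\mathcal G_{m,a},\ f\ge p}\mathbb E\Big(\frac Yf-1\Big)^2 .$$

The collective risk is $R_Q=R_N$, and $R_1$ is the risk without quantum memory.

**Theorem 2.1 (The cost without memory).** *Let $N=Jk$, and let $t>0$ satisfy $p_1:=\Pr\{\chi_1^2>t\}>p$. For every $a>0$,*

$$R_k(N,p,a)\ge\Big(\frac{p_1-p}{p_1+p}\Big)^2\Pr\{\chi_k^2<t\}^J. \tag{2}$$

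*In particular,*

$$\tfrac19e^{-4Np}\le R_1(N,p,a)\le\frac1{1+Np}. \tag{3}$$

*Along arbitrary sequences, $R_1\to0$ exactly when $Np\to\infty$, and $R_1\to1$ exactly when $Np\to0$. If $p\to0$, $k=o(L)$ and $J\le p^{-1+\delta}$ for a fixed $\delta\in(0,1)$, then $R_k\to1$.*

**Theorem 2.2 (Global collective bound).** *For every bounded $O\ge0$, the orthogonal-copy average $T_O$ of Section 3 is unbiased for $f$ on all Gaussian states. If $\rho\in\mathcal G_{m,a}$, $f>0$ and $\operatorname{Tr}\rho O^2\le f^2/p$, then*

$$\frac{\operatorname{Var}T_O}{f^2}\le e^{320x}-1. \tag{4}$$

*This covers every effect with $f\ge p$. Hence $R_Q(N,p,a)\le1-e^{-320x}$.*

**Theorem 2.3 (Exact collective risk).** *If $L/(1+|\log a|)\to\infty$ and $x\to x_0\in[0,\infty]$, then*

$$R_Q(N,p,a)\longrightarrow1-e^{-2x_0}. \tag{5}$$

*For finite $x_0$, the decision $e^{-2x_0}T_O$ attains the limit uniformly in $m$ and $O$. The lower bound already holds for rank-one effects and centered states of one mode.*

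Section 3 proves Theorem 2.2. Sections 4 and 5 prove the upper and lower halves of Theorem 2.3. Sections 6 and 7 prove Theorem 2.1 and can be read independently of the others.

## 3 A dimension-free variance bound

### 3.1 The observable and its Wick expansion

Let $\mathbb S_N=\{v\in\mathbb R^N:\sum v_i=\sum v_i^2=1\}$, with its uniform probability measure. For $v\in\mathbb S_N$, the operators $\mathbf R(v)=\sum_iv_i\mathbf R^{(i)}$ are canonical quadratures of $m$ modes. Let $O_v$ be $O$ acting on those modes, and put

$$T_O=\int_{\mathbb S_N}O_v\,dv .$$

This bounded positive operator is measured spectrally. Under $\rho^{\otimes N}$ the modes $\mathbf R(v)$ are in the state $\rho$, so $T_O$ is unbiased.

For independent $v,v'$, the overlap is $s=v\cdot v'=1/N+(1-1/N)s'$, where $s'$ is one coordinate of a uniform unit vector in $\mathbb R^{N-1}$. The variable $s'$ is symmetric and subgaussian with variance proxy $1/(N-1)$. Therefore

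$$\mathbb Es=1/N,\qquad \mathbb E\cosh(\lambda s)\le e^{\lambda^2/(2N)}. \tag{6}$$

Both statements also hold at $N=1$. As $N\to\infty$, every moment of $\sqrt N s$ tends to the standard normal moment.

A Gaussian unitary applied to every copy acts on $\mathbf R(v)$ by the same affine map, because $\sum v_i=1$. After conjugating $O$, we may thus assume that $\rho$ is a thermal product. Write $\nu_j\ge a$ for its occupations and $\beta_j=\log(1+1/\nu_j)\le\beta$.

Define Wick polynomials $W_\alpha$, with multi-indices on $\{1,\dots,m\}\times\{+,-\}$, by

$$\mathcal E(z)=\prod_je^{z_{j+}b_j^\dagger}e^{z_{j-}b_j}e^{-\nu_jz_{j+}z_{j-}}=\sum_\alpha\frac{z^\alpha}{\alpha!}W_\alpha .$$

Put $g_{j+}=\nu_j+1$ and $g_{j-}=\nu_j$. A bar on a weight or multi-index exchanges $+$ and $-$, so $W_\alpha^\dagger=W_{\bar\alpha}$. Wick's rule gives

$$\operatorname{Tr}\rho^{\otimes N}(W_\alpha)_v^\dagger(W_{\alpha'})_{v'}=\delta_{\alpha\alpha'}\,\alpha!\,g^\alpha s^{|\alpha|}. \tag{7}$$

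The vectors $W_\alpha\rho^{1/2}$ form an orthogonal basis of the Hilbert–Schmidt operators. Indeed, an operator orthogonal to all of them is orthogonal to $D\rho^{1/2}$ for every displacement $D$, and so vanishes because $\rho$ is faithful.

Introduce the state $\sigma=\rho^{1/2}O\rho^{1/2}/f$, and write $\sigma(W)=\operatorname{Tr}\sigma W$. It is dominated by a multiple of $\rho$, so it has all moments. Since $W_\alpha\rho^{1/2}=(g/\bar g)^{\alpha/2}\rho^{1/2}W_\alpha$, we have

$$\langle O\rho^{1/2},W_\alpha\rho^{1/2}\rangle=f\,(g/\bar g)^{\alpha/2}\sigma(W_\alpha).$$

The map $X\rho^{1/2}\mapsto X_v(\rho^{\otimes N})^{1/2}$ is an isometry. Expand $O\rho^{1/2}$ in the basis, apply (7), and use $|\sigma(W_\alpha)|=|\sigma(W_{\bar\alpha})|$. The result is

$$\frac{\mathbb ET_O^2}{f^2}=\mathbb E\,S(s),\qquad S(s)=\sum_{d\ge0}A_ds^d,\qquad A_d=\sum_{|\alpha|=d}\frac{|\sigma(W_\alpha)|^2}{\alpha!\,g^\alpha}. \tag{8}$$

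Here $A_0=1$ and $S(1)=\operatorname{Tr}\rho O^2/f^2\le e^L$.

### 3.2 An even-exponent inequality

For a polynomial $F=\sum F_\alpha z^\alpha$ and a positive weight $u$, set

$$W_F=\sum F_\alpha W_\alpha,\qquad \|F\|_u^2=\sum\alpha!\,u^\alpha|F_\alpha|^2 .$$

Define $F^*$ by $W_{F^*}=W_F^\dagger$. Put $w_{j\pm}=1/\beta_j$. Since $1/\nu_j=e^{\beta_j}-1\le2\sinh\beta_j$,

$$w_{j\pm}\le2\kappa\nu_j\le2\kappa g_{j\pm}. \tag{9}$$

**Lemma 3.1.** *For every even $q\ge2$ and every polynomial $F$,*

$$|\sigma(W_F)|\le e^{L/q}\|F\|_{qw}.$$

*Proof.* Let $q'\in(1,2]$ be conjugate to $q$, and put $Z=\rho^{1/(2q)}W_F\rho^{1/(2q)}$. Hölder's inequality for Schatten norms gives

$$f|\sigma(W_F)|\le\|\rho^{1/(2q')}O\rho^{1/(2q')}\|_{q'}\,\|Z\|_q .$$

By the Araki–Lieb–Thirring inequality [1], the $q'$th power of the first norm is at most

$$\operatorname{Tr}\rho O^{q'}\le f^{2-q'}(\operatorname{Tr}\rho O^2)^{q'-1}.$$

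That norm is therefore at most $fe^{L/q}$.

For the second norm, $\|Z\|_q^q=\operatorname{Tr}\prod_{i=1}^q\rho^{1/q}W_{F^{(i)}}$, where $F^{(i)}$ alternates between $F^*$ and $F$. The relation $b_j\rho^t=e^{-t\beta_j}\rho^tb_j$ and Wick's rule give

$$\operatorname{Tr}\prod_{i=1}^q\rho^{1/q}\mathcal E(z^{(i)})=\exp\sum_{e=(i,l,j)}G_e\,z^{(i)}_{j-}z^{(l)}_{j+},\qquad G_e=(\nu_j+1)\exp\{-\beta_j[(l-i)\bmod q]/q\}.$$

The sum runs over directed edges with $i\ne l$, labelled by a mode $j$. Extracting coefficients,

$$\|Z\|_q^q=\sum_{(n_e)}\ \prod_e\frac{G_e^{n_e}}{n_e!}\ \prod_{i=1}^q\alpha_i!\,F^{(i)}_{\alpha_i},$$

where $\alpha_i$ counts the edge ends of each type at vertex $i$.

Each variable $n_e$ occurs in exactly two of the last $q$ factors. Applying Cauchy–Schwarz to one variable at a time bounds the sum by the product of the $L^2$ norms of those factors, taken with weights $G_e^{n_e}/n_e!$. At any vertex, the total weight of the edges of type $j+$, or of type $j-$, is

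$$(\nu_j+1)\sum_{r=1}^{q-1}e^{-r\beta_j/q}=\frac1{e^{\beta_j/q}-1}-\nu_j\le\frac q{\beta_j}.$$

By the multinomial theorem, each $L^2$ norm is at most $\|F\|_{qw}$. □

### 3.3 Averaging over the overlap

Duality in Lemma 3.1, together with (9), gives $S(1/(2\kappa q))\le e^{2L/q}$. For $0<s\le1/(4\kappa)$, choose an even $q$ between $1/(4\kappa s)$ and $1/(2\kappa s)$. For larger $s$, use $S(s)\le e^L$. In both cases

$$S(s)\le e^{cs}\quad(0\le s\le1),\qquad c=8\kappa L\ge8. \tag{10}$$

In particular $A_1\le c$. The sum $\sum_{d\ge2}A_d|s|^d$ is at most $(cs)^2S(1/c)\le e(cs)^2$ when $c|s|\le1$, and at most $e^{c|s|}$ otherwise. Either bound is at most $\cosh(3cs)-1$. Equations (6) and (8) now give

$$\frac{\operatorname{Var}T_O}{f^2}\le\frac cN+e^{9c^2/(2N)}-1\le e^{5c^2/N}-1,$$

which is (4). The decision $e^{-320x}T_O$ has relative risk at most $1-e^{-320x}$. This proves Theorem 2.2.

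## 4 The sharp weight of each Wick degree

The exact risk requires the best constant at every fixed degree. We obtain it by applying Lemma 3.1 to a high power of the extremal polynomial.

**Lemma 4.1.** *Fix $d\ge1$. If $L/(1+\beta)\to\infty$, then uniformly over the triples $(m,O,\rho)$ of Theorem 2.2,*

$$\limsup\frac{A_d}{(2\kappa L)^d}\le\frac1{d!}.$$

*Proof.* Choose a homogeneous $F$ of degree $d$ with $\|F\|_g=1$ and $|\sigma(W_F)|^2=A_d$. Fix $r\ge1$ and put $l=rd$. Cauchy–Schwarz, Jensen's inequality and the Wick product formula give

$$A_d^r\le\sigma\big((W_F^\dagger W_F)^r\big)=\sum_{i=0}^{l}\sigma(W_{P_i}). \tag{11}$$

Here $P_i$ collects the terms with $i$ contractions. It is homogeneous of degree $2(l-i)$, and $P_0=(F^*F)^r$.

For a homogeneous $P$ of degree $2n\ge2$, choose an even $q\in[L/n,L/n+2]$ in Lemma 3.1. Then

$$|\sigma(W_P)|\le\big[e(L/n+2)\big]^n\|P\|_w. \tag{12}$$

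*The leading term.* The norm $\|F\|_g$ is $\sqrt{d!}$ times the weighted Hilbert–Schmidt norm of the symmetric tensor of $F$. Symmetrization is an orthogonal projection, so

$$\|F^r\|_g^2=\|(F^*)^r\|_{\bar g}^2\le l!/(d!)^r .$$

Next, whenever $1/u=1/u'+1/u''$, we have $\|PQ\|_u\le\|P\|_{u'}\|Q\|_{u''}$. This follows from Cauchy–Schwarz on each coefficient of $PQ$ and the identity

$$\sum_{\gamma+\delta=\alpha}\frac{(u')^{-\gamma}(u'')^{-\delta}}{\gamma!\,\delta!}=\frac{u^{-\alpha}}{\alpha!}.$$

For $u'=g$ and $u''=\bar g$, we get $1/u_{j\pm}=1/\nu_j+1/(\nu_j+1)=2\sinh\beta_j$. Thus $w\le2\kappa u$, and

$$\|P_0\|_w\le(2\kappa)^l\,l!/(d!)^r .$$

*The contracted terms.* Each $P_i$ is a sum of at most $C(d,r)$ symmetrized contractions of $2r$ tensors. Every contraction joins two different tensors and carries a factor $\nu_j$ or $\nu_j+1$.

Give all legs of mode $j$ the weight $\nu_j$. Each tensor then has Hilbert–Schmidt norm at most one. Each contraction is a bilinear form of operator norm at most $\max_j(\nu_j+1)/\nu_j\le e^\beta$. Attach the tensors one at a time, using Cauchy–Schwarz, and convert the free legs to the weight $w$ by (9). This gives

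$$\|P_i\|_w\le C'(d,r)\,e^{i\beta}(2\kappa)^{l-i}.$$

Since $e^\beta/(2\kappa L)\le(1+\beta)/L\to0$, (12) shows that all terms of (11) with $i\ge1$ are $o((2\kappa L)^l)$. Hence

$$\limsup\frac{A_d}{(2\kappa L)^d}\le\frac1{d!}\big[(e/l)^l\,l!\big]^{1/r}.$$

Let $r\to\infty$ and use Stirling's formula. □

Now assume the hypotheses of Theorem 2.3 with $0<x_0<\infty$. Then $N\to\infty$ and $c\to\infty$. Treating $|s|\le1/2$ and $|s|>1/2$ separately in (10) gives

$$\sum_{d>D}A_d|s|^d\le(2^{-D}+e^{-c})\,e^{4c|s|}.$$

By (6), $\mathbb Ee^{4c|s|}\le2e^{512x}$, which stays bounded. We may therefore pass to the limit term by term in (8). With $G$ standard normal,

$$\limsup\frac{\mathbb ET_O^2}{f^2}\le\sum_d\frac{(2\sqrt{x_0})^d}{d!}\,\mathbb EG^d=e^{2x_0}.$$

The decision $e^{-2x_0}T_O$ gives

$$\limsup R_Q\le1-e^{-2x_0}. \tag{13}$$

## 5 A one-mode experiment attaining the constant

We keep $0<x_0<\infty$ and put $\gamma=\sqrt{2x_0}$.

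### 5.1 The states and the effect

Let $\tau$ be the one-mode thermal state of occupation $a$. Put $V=a+\frac12$ and $X=(b+b^\dagger)/\sqrt2$. For $h=h_1+ih_2$ with $h_1\ge0$ bounded, define

$$\rho_h=\sqrt{1-4uV}\;e^{zX^2}\tau e^{\bar zX^2},\qquad z=\frac h{2V\sqrt{2N}},\qquad u=\operatorname{Re}z .$$

The position kernel of $\tau$ is proportional to $\exp\{-(y+y')^2/(8V)-V(y-y')^2/2\}$. For $h_2=0$ and large $N$, the state $\rho_h$ is therefore centered Gaussian with uncorrelated quadratures of variances $V/(1-4uV)$ and $V-u$. Their product is at least $V^2$, because $4V^2\ge1$. The parameter $h_2$ acts by a Gaussian unitary. Thus $\rho_h\in\mathcal G_{1,a}$.

Set

$$n=\Big\lfloor\frac{L-\sqrt L-\log(1+a)}\beta\Big\rfloor .$$

The hypothesis on $L$ gives $n\to\infty$ and $n\beta/L\to1$. Let $\psi$ be the normalized sum of the Fock vectors $|j\rangle$ with $n-\sqrt n<j\le n$. Let $\phi$ be the unit vector proportional to $\tau^{-1/2}\psi$, and take $O=|\phi\rangle\langle\phi|$. Writing $f(h)=\operatorname{Tr}\rho_hO$, we have

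$$f(0)=\|\tau^{-1/2}\psi\|^{-2}\ge\frac{e^{-n\beta}}{1+a}\ge pe^{\sqrt L}.$$

We claim that, uniformly for bounded $h$,

$$f(h)/f(0)\longrightarrow e^{\gamma h_1}. \tag{14}$$

The power series for $e^{\bar zX^2}\phi$ converges in norm when $|z|<1/(4e)$. Applying $\tau^{1/2}$ term by term gives

$$\frac{f(h)}{f(0)}=\sqrt{1-4uV}\,\Big\|\sum_j\frac{\bar z^j\Xi^{2j}\psi}{j!}\Big\|^2,\qquad \Xi=\frac{e^{\beta/2}b+e^{-\beta/2}b^\dagger}{\sqrt2}.$$

Put $\xi=\sqrt{2n}\cosh(\beta/2)$. Then $\Xi/\xi$ is a convex combination of $b/\sqrt n$ and $b^\dagger/\sqrt n$. The window defining $\psi$ has diverging width $o(n)$, so $\|(\Xi/\xi)^{2j}\psi-\psi\|\to0$ for each fixed $j$. Moreover,

$$\frac{\|(\Xi/\xi)^{2j}\psi\|}{j!}\le\frac{(1+2j/n)^j}{j!}\le\frac{2^j}{j!}+\Big(\frac{4e}n\Big)^j,$$

which justifies dominated convergence. Finally, $uV\to0$ and

$$z\xi^2=\frac{h\,n\sinh\beta}{\sqrt{2N}}\longrightarrow\frac{\gamma h}2 .$$

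This proves (14). In particular, $f(h)\ge p$ eventually on every bounded set of parameters.

### 5.2 Averaging the nuisance parameter

Fix $H,B>0$. Give $h_1$ the uniform law on $[0,H]$, and independently let $h_2\sim\mathcal N(0,B^2)$.

Divide any decision by $f(0)$ and truncate it to $[0,2e^{\gamma H}]$. For fixed $B'$ and large indices, this does not increase the loss on $|h_2|\le B'$. By (14), the maximum risk is at least the Bayes risk for the target $e^{\gamma h_1}$, minus

$$4e^{2\gamma H}\Pr\{|h_2|>B'\}+o(1).$$

Since $B'$ is arbitrary, it remains to bound that Bayes risk.

Let $Q=(\sum_iX_i^2-NV)/(V\sqrt{2N})$. Then $\rho_h^{\otimes N}\propto e^{hQ/2}\tau^{\otimes N}e^{\bar hQ/2}$, with a normalization independent of $h_2$. Define

$$K_y(r)=(B^2/2\pi)^{1/4}e^{-B^2(r-y)^2/4}.$$

A Gaussian integral gives

$$\int e^{h_1y}K_y(r)K_y(r')\,dy=e^{h_1^2/(2B^2)}\,e^{h_1(r+r')/2}\,e^{-B^2(r-r')^2/8}.$$

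The last factor is exactly the average of $e^{ih_2(r-r')/2}$. Consequently

$$\mathbb E_{h_2}\rho_h^{\otimes N}\propto\int e^{h_1y}\,K_y(Q)\,\tau^{\otimes N}K_y(Q)\,dy .$$

The averaged state can thus be prepared, without knowing $h_1$, from one classical observation $y$. Its law is the exponential tilt by $e^{h_1y}$ of a standardized $\chi_N^2$ variable plus independent $\mathcal N(0,B^{-2})$ noise.

Put $s_B=1+B^{-2}$. The untilted densities converge pointwise, and their moment generating functions converge. By Scheffé's lemma, $y/s_B$ tends in total variation to $\mathcal N(h_1,1/s_B)$.

In this limit the posterior of $h_1$ is normal with variance $1/s_B$, truncated to $[0,H]$. Its minimum relative loss is

$$1-\frac{(\mathbb Ee^{-\gamma h_1})^2}{\mathbb Ee^{-2\gamma h_1}} .$$

As $H\to\infty$, this bounded quantity tends in probability to $1-e^{-\gamma^2/s_B}$. Letting $B\to\infty$ gives $\liminf R_Q\ge1-e^{-2x_0}$.

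With (13), this proves (5) for $0<x_0<\infty$. The case $x_0=0$ follows from Theorem 2.2, and the case $x_0=\infty$ from monotonicity of $R_Q$ in $N$. Theorem 2.3 is proved.

## 6 Measurements that do not know the mode

### 6.1 Reduction to heterodyne

Consider $N$ systems of $m$ modes each. A unit vector $u\in\mathbb C^m$ selects one mode in every system. For a Hermitian trace-class operator $\Delta$ on $N$ modes, let $\Delta_u$ place $\Delta$ in the selected modes and the thermal state $\tau$ of occupation $a$ in all orthogonal modes.

For a POVM $\mathsf M$, write $\|\mathsf M(\Delta)\|_1$ for the total mass of the absolute value of the resulting signed measure. Let $\mathsf{Het}$ denote heterodyne detection.

**Lemma 6.1.** *For $u$ uniform on the unit sphere,*

$$\limsup_{m\to\infty}\ \sup_{\mathsf M}\ \mathbb E_u\|\mathsf M(\Delta_u)\|_1\le\|\mathsf{Het}(\Delta)\|_1 .$$

*The supremum is over all joint POVMs on the $Nm$ modes that do not depend on $u$.*

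The norm is inside the expectation, so the bound applies even if $u$ is disclosed after the measurement.

*Proof.* Both sides are 1-Lipschitz in $\Delta$ for the trace norm. Finite Fock matrices are dense, so we may assume $\Delta=(\tau^{\otimes N})^{1/2}W(\tau^{\otimes N})^{1/2}$ with $W$ bounded and Hermitian. By refining finite partitions of the outcome space, we may also assume that $\mathsf M$ has finitely many outcomes $o$. Take a sequence of such POVMs approaching the limit superior.

Put $\tau_*=\tau^{\otimes Nm}$. Draw $o$ with probability $\pi_o=\operatorname{Tr}\tau_*\mathsf M_o$, independently of $u$, and set

$$\sigma_o=\tau_*^{1/2}\mathsf M_o\tau_*^{1/2}/\pi_o .$$

Then $\mathbb E\sigma_o=\tau_*$. Let $\sigma_{o,u}$ be the marginal of $\sigma_o$ on the selected modes. Because $\tau_*$ factorizes in every orthonormal mode basis,

$$\mathbb E_u\|\mathsf M(\Delta_u)\|_1=\mathbb E|\operatorname{Tr}\sigma_{o,u}W|\le\operatorname{Tr}\Theta_m|\overline W|,\qquad \Theta_m=\mathbb E\,\sigma_{o,u}^{\otimes r}. \tag{15}$$

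Here $r$ is a fixed integer, and $\overline W$ is the average of $W$ over the $r$ replicas. We show that a subsequence of $\Theta_m$ converges to a mixture of coherent states.

Heterodyne all modes of $\mathbb E\sigma_o^{\otimes r}$. This gives a random $rN\times m$ matrix $\mathsf Z$, independent of $u$. The heterodyne law of $\Theta_m$ is the law of $\mathsf Z\bar u$.

Put $\Gamma_m=\mathsf Z\mathsf Z^*/m$. Each replica has marginal $\tau_*$, so each diagonal $N\times N$ block of $\Gamma_m$ tends in probability to $(a+1)I$. The positive matrices $\Gamma_m$ are therefore tight. Pass to a subsequence on which they converge in law to $\Gamma$.

For a fixed unit vector $\xi$, the variable $m\,\xi^*\Gamma_m\xi$ is the squared norm of a heterodyne record of $m$ modes. The POVM of that squared norm is a function of the total photon number $K$, and gives the law $\mathrm{Gamma}(m+K,1)$. In every state it thus stochastically dominates $\mathrm{Gamma}(m,1)$. Hence $\xi^*\Gamma\xi\ge1$ almost surely. A countable dense set of $\xi$ gives $\Gamma\succeq I$.

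Write $\bar u=\zeta/\|\zeta\|$ with $\zeta$ standard complex normal. Given $\mathsf Z$, the vector $\mathsf Z\zeta/\sqrt m$ has law $\mathcal{CN}(0,\Gamma_m)$, and $\|\zeta\|^2/m\to1$. So $\mathsf Z\bar u$ converges in law to the mixture $\mathcal{CN}(0,\Gamma)$. This is the heterodyne law of

$$\Theta=\mathbb E\,|Z\rangle\langle Z|,\qquad Z\mid\Gamma\sim\mathcal{CN}(0,\Gamma-I),$$

where $|Z\rangle$ is a coherent state.

The quantum characteristic functions of $\Theta_m$ therefore converge pointwise to that of $\Theta$. By the quantum continuity theorem [8], $\Theta_m\to\Theta$ weakly. The limit is a state, so the convergence holds in trace norm.

Write $Z=(Z_1,\dots,Z_r)$ by replicas. Each $Z_i$ has law $\mathcal{CN}(0,aI)$. In the product state $|Z\rangle$, the variance of $\overline W$ is at most $\|W\|^2/r$. Hence

$$\operatorname{Tr}\Theta|\overline W|\le\mathbb E|\langle Z_1|W|Z_1\rangle|+\|W\|/\sqrt r .$$

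Finally, $\tau^{1/2}|\alpha\rangle$ is proportional to $|e^{-\beta/2}\alpha\rangle$, the heterodyne law of $\tau$ is $\mathcal{CN}(0,a+1)$, and $e^{-\beta}(a+1)=a$. It follows that $\mathbb E|\langle Z_1|W|Z_1\rangle|=\|\mathsf{Het}(\Delta)\|_1$. Let $r\to\infty$ in (15). □

### 6.2 A Gaussian cell with a key

**Lemma 6.2.** *Fix $a,N,B$ and $\epsilon>0$. There exist $m$, a random key $u$ with finitely many values, and states $\omega_u(y)\in\mathcal G_{m,a}$ for $y\in\mathbb R$, with the following properties.*

1. *The mean of $\omega_u(y)$ is linear in $y$, and its covariance does not depend on $y$.*
2. *Given $u$, a homodyne measurement returns $y+\mathcal N(0,\epsilon^2)$.*
3. *For every POVM $\mathsf M$ not depending on $u$, and all $y\in[-B,B]^N$,*
$$\mathbb E_u\Big\|\mathsf M\Big(\bigotimes_{i=1}^N\omega_u(y_i)-\omega_u(0)^{\otimes N}\Big)\Big\|_1\le\epsilon .$$

*Proof.* Let $\omega(y)$ be the one-mode Gaussian state with mean $(\eta y,0)$ and diagonal covariance entries $(\epsilon\eta)^2$ and $(a+\frac12)^2/(\epsilon\eta)^2$. Place it in mode $u$, with $\tau$ in all orthogonal modes. The first two properties follow.

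Heterodyne adds variance $1/2$ to each quadrature. Pinsker's inequality therefore gives

$$\Big\|\mathsf{Het}\Big(\bigotimes_i\omega(y_i)-\omega(0)^{\otimes N}\Big)\Big\|_1\le\eta B\sqrt{2N}.$$

Choose $\eta$ so that this is at most $\epsilon/3$. As $y$ ranges over the cube, these differences form a trace-norm compact set. Lemma 6.1 and the Lipschitz property then give a single $m$ for which property 3 holds with uniform $u$ and error $2\epsilon/3$.

The states are uniformly trace-norm continuous in $(u,y)$ on the product of the sphere and the cube. Rounding $u$ to a fine finite net costs at most another $\epsilon/3$. □

## 7 A chain that only a rare copy can open

We build a state with $J$ layers. Each layer stores the key of the next, and the last stores a bit $\theta$. One Gaussian amplitude $\zeta$ multiplies the signal in every layer. A copy with $\zeta^2>t$ can be read from beginning to end. Ordinary copies let the observer advance by only one layer per round.

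Fix $0<t'<t''<t$, a number $v_0\in(1,t/t'')$, and $\epsilon>0$.

### 7.1 A code with a sharp amplitude threshold

The next lemma is the classical detection threshold for one shifted coordinate among many.

**Lemma 7.1.** *Let $\mathcal K$ be finite, and put $\lambda=\sqrt{2\log M/t''}$. Consider vectors $y=\zeta\lambda e_I+G$ indexed by $\mathcal K\times\{1,\dots,M\}$, where $G$ has independent centered normal entries. For all large $M$ the following hold.*

1. *If $\zeta^2\ge t$ and the noise variances are at most $v_0$, the coordinate of largest modulus is $I$ with probability at least $1-\epsilon$.*
2. *Let $I$ be uniform on $\{K\}\times\{1,\dots,M\}$ for any $K\in\mathcal K$. Take $k$ such vectors with this common $I$, independent standard noises, and amplitudes satisfying $\sum_i\zeta_i^2\le t'$. Their joint law is within total variation $\epsilon$ of pure standard noise.*

*Proof.* In part 1, the signal is at least $\sqrt{2(t/t'')\log M}$. The noise at $I$ is bounded in probability. The largest noise modulus is at most $(1+o(1))\sqrt{2v_0\log M}$ with probability tending to one.

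In part 2, the likelihood ratio is $\Lambda=M^{-1}\sum_{l=1}^Me^{\mu G_l-\mu^2/2}$, with independent standard normal $G_l$ and $\mu^2\le2(t'/t'')\log M$. Choose $\delta\in(0,1]$ with $(1+\delta)t'<t''$. The von Bahr–Esseen inequality [19] bounds the $(1+\delta)$th absolute moment of a sum of independent centered variables by twice the sum of their moments. Thus

$$\mathbb E|\Lambda-1|^{1+\delta}\le4M^{-\delta}e^{\delta(1+\delta)\mu^2/2}\longrightarrow0 .\qquad\square$$

### 7.2 The states and the effect

Set $\mathcal K_{J+1}=\{0,1\}$. For $j=J,\dots,1$, make the following choices in order.

- Choose $M_j$ and $\lambda_j$ by Lemma 7.1 with $\mathcal K=\mathcal K_{j+1}$. Put $D_j=M_j|\mathcal K_{j+1}|$.
- Choose $B_j$ so that $N$ code vectors with standard noise and squared amplitudes at most $t'$ have all entries in $[-B_j,B_j]$, except with probability $\epsilon/2$.
- Take the cell of Lemma 6.2 for $N$ and $B_j$, with tolerance $\min\{\epsilon/(2D_j),\sqrt{v_0-1}\}$.

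Layer $j$ consists of $D_j$ such cells, one for each coordinate of the code. Its key $K_j$ lists their independent cell keys, and takes values in a finite set $\mathcal K_j$.

The prior is as follows. Fix a public value of $K_1$, draw $K_2,\dots,K_J$ independently, and put $K_{J+1}=\theta$. Given the keys, draw each $I_j$ independently and uniformly from $\{K_{j+1}\}\times\{1,\dots,M_j\}$. These parameters are common to all copies.

To prepare one copy, draw fresh independent standard normal variables $\zeta\in\mathbb R$ and $G_j\in\mathbb R^{D_j}$. Store the entries of

$$y_j=\zeta\lambda_je_{I_j}+G_j$$

in the cells of layer $j$, using the key $K_j$. Add a trigger mode, consisting of $\tau$ displaced by a large fixed multiple of $\zeta$.

For fixed parameters, this is a centered state in $\mathcal G_{m,a}$. Indeed, it is obtained from such a state by a centered Gaussian random displacement, which only increases the covariance.

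Define an effect $O'$ by the following measurement of one copy.

1. Homodyne the trigger, and reject unless the estimate of $\zeta^2$ exceeds $t$.
2. Read layer 1 with $K_1$. Take the first component of the index of largest modulus as the guess for $K_2$.
3. Read layer 2 with that guess, and continue through all layers. Accept if the final bit is 1.

Make the trigger strong enough that step 1 errs with probability at most $\epsilon$. By Lemma 7.1, for all parameter values,

$$|\operatorname{Tr}\rho O'-p_1\theta|\le\epsilon':=(J+1)\epsilon .$$

The operator $O=p\,1+(1-p/p_1)O'$ is an effect. Its probability is always at least $p$, and satisfies

$$f\le p+\epsilon'\ \text{ if }\theta=0,\qquad f\ge p_1-\epsilon'\ \text{ if }\theta=1. \tag{16}$$

### 7.3 Removing one layer at a time

Condition on the amplitudes of all $N$ copies. Suppose that in each round the sum of their squares is at most $t'$.

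For $1\le j\le J$, define game $j$ as follows. The player knows the amplitudes and receives only layers $j,\dots,J$ of each copy. The player runs a $k$-copy protocol for $J$ rounds, is told $K_j$ just before round $j$, and finally guesses $\theta$. In game $J+1$ the player receives no layers and is told no key.

Let $\delta_j$ be the supremum, over strategies in game $j$, of the difference between the probabilities of guessing 1 under $\theta=1$ and under $\theta=0$. Clearly $\delta_{J+1}=0$. We prove

$$\delta_j\le\delta_{j+1}+4\epsilon. \tag{17}$$

Fix a strategy in game $j$ and a value of $\theta$. We make two changes to the experiment.

*First change.* In rounds before $j$, replace every value stored in layer $j$ by zero. For $j=1$ this does nothing.

For $j>1$, condition on $I_j$, on all values stored in layer $j$, and on all keys and values of the later layers. These variables are independent of $K_j$. The first $j-1$ rounds now amount to a POVM on layer $j$ that does not depend on $K_j$.

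Outside an event of probability $\epsilon/2$, all stored values lie in $[-B_j,B_j]$. Change one cell position at a time, in all earlier copies at once, conditioning on the other cell keys. Lemma 6.2 shows that the joint law of the early record and $K_j$ changes in total variation by at most $\epsilon$ overall.

Only the classical record survives these rounds. The rest of the game is therefore the same randomized function of that record and $K_j$ in both experiments. The law of the guess changes by at most $\epsilon$.

*Second change.* Let $\mathbf y$ be the $k$ vectors stored in layer $j$ during round $j$. Given $K_{j+1}$, we may generate $(\mathbf y,I_j)$ by first drawing $\mathbf y$ from its marginal law, and then drawing $I_j$ from its posterior. Replace the first draw by pure standard noise, keeping the second kernel. By Lemma 7.1, this costs at most $\epsilon$.

A player of game $j+1$ can simulate the twice-modified experiment exactly. This player draws $K_j$ privately and prepares layer $j$ in each round. Up to and including round $j$, the preparation uses neither $I_j$ nor $K_{j+1}$. If $j<J$, the key $K_{j+1}$ is disclosed before round $j+1$. The player then draws $I_j$ from the posterior and prepares all remaining copies of the layer.

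Each change costs at most $\epsilon$ under each value of $\theta$. This proves (17), and hence $\delta_1\le4J\epsilon$.

### 7.4 The risk bound

Every $k$-copy protocol is a strategy in game 1, since that player can prepare the trigger mode. The amplitudes are independent of $\theta$. Removing the conditioning, the laws $P_0,P_1$ of the protocol's decision satisfy

$$1-\mathrm{TV}(P_0,P_1)\ge\Pr\{\chi_k^2\le t'\}^J-4J\epsilon. \tag{18}$$

Put $f_0=p+\epsilon'$ and $f_1=p_1-\epsilon'$, with $\epsilon$ small enough that $f_0<f_1$. We may assume $Y\ge0$. By (16), the loss is at least $(Y/f_0-1)_+^2$ when $\theta=0$, and at least $(1-Y/f_1)_+^2$ when $\theta=1$.

As in the two-point bound of [17], give $\theta$ the weight $f_\theta/(f_0+f_1)$. By Cauchy–Schwarz, the weighted sum of these two losses is at least $(f_1-f_0)^2/(f_0+f_1)^2$ for every $Y$. Integrate against the common part of $P_0$ and $P_1$, and apply (18). Since $R_k$ is a supremum over $m$ and $O$, we may let $\epsilon\to0$ and then $t'\uparrow t$. This proves (2).

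For $k=1$, the last factor in (2) is $(1-p_1)^N$. Taking $p_1=2p$ gives the lower bound in (3). If $Np\to0$, taking $p_1=\sqrt{p/N}$ gives $R_1\to1$. For the upper bound, the observed frequency of $O$ has relative variance at most $1/(Np)$. Dividing it by $1+1/(Np)$ gives risk at most $1/(1+Np)$. The two equivalences follow.

Finally, suppose $k=o(L)$ and $J\le p^{-1+\delta}$. Put $\eta=\delta/3$ and $p_1=p^{1-\eta}$, so that $t\sim2(1-\eta)L$. Chernoff's bound gives

$$\Pr\{\chi_k^2\ge t\}\le\eta^{-k/2}e^{-(1-\eta)t/2}=p^{(1-\eta)^2+o(1)}.$$

Thus $J\Pr\{\chi_k^2\ge t\}\to0$, while $p_1/p\to\infty$. Equation (2) gives $R_k\to1$, completing Theorem 2.1.

## 8 Interpretation

Fix the floor $a$ and a relative risk $\delta\in(0,1)$. As $p\to0$, the worst-case copy counts are:

| Protocol | Copies |
|---|---|
| Collective | $\sim 2\kappa^2\log^2(1/p)\big/\log\frac1{1-\delta}$ |
| Adaptive, blocks of $o(\log(1/p))$ copies | $p^{-1+o(1)}$ |
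| Adaptive, one copy at a time | $\Theta(1/p)$ |

The gap has no counterpart for classical Gaussian data. If $O$ depends only on positions, then $T_O$ is a function of the homodyne records. Every nondegenerate normal law is the position marginal of a state in $\mathcal G_{m,a}$ for every $a$. Thus (4) holds for classical normal samples with $\kappa=1$, and those samples can be stored as they arrive.

The collective law also contains the curve of [17] as a limit. Put $p=a^n$, with $a\to0$ and $n\to\infty$. Then $2x\sim n^2/(2Na^2)$, and (5) becomes $1-e^{-1/(2\lambda)}$ when $Na^2/n^2\to\lambda$. Neither theorem implies the other, since [17] bounds the mean photon number from below and admits pure states.

Our floor cannot be removed. For nearly empty thermal states, the event of detecting a photon needs order $1/p$ copies even with collective measurements, because $N$ copies are within trace distance $O(Np)$ of the vacuum.

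Theorem 2.1 has three limits. Its instances use strong squeezing and a finite but enormous number of modes, which we have not bounded. It shows the need to store copies, and does not cover protocols that keep all copies and revisit them with local measurements. It also leaves a range of block sizes open. Averaging $T_O$ over blocks of order $L^2/\log L$ gives a copy count polynomial in $L$ by (4), whereas blocks of size $o(L)$ need $p^{-1+o(1)}$ copies. We do not locate the transition between these sizes.
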